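# THE GEMM COMPLEXITY OF EQUAL-ANGLE SUBSPACE STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The low-rank optimizer PLUM rotates an orthonormal basis using only matrix products (GEMMs), linear combinations and scalar reductions. Its Newton–Schulz approximation leaves the rotation angles unequal and the basis slightly infeasible. We determine how far one such step can be improved when every scalar coefficient may depend arbitrarily on the data. Our model uses exact arithmetic and starts from an $m\times r$ basis and its horizontal momentum, with $m\ge2r$. It excludes entrywise operations, linear solves and warm starts.

For momenta of condition number at most $\kappa$, making all principal angles comparable to $\eta$ with orthogonality error $\eta^p$ takes $\Theta(\min\{\sqrt r,\ \log\kappa+\log p\})$ GEMMs in the worst case. Computing Muon's matrix sign to error $\epsilon$ takes $\Theta(\min\{\sqrt r,\ \log\kappa+\log\log(1/\epsilon)\})$. When $\kappa$ and $r/\log^3\kappa$ tend to infinity, error $1/3$ requires $(1-o(1))\log_2\kappa$ GEMMs, and scaled Newton–Schulz is within a factor $1.46$ of optimal. The lower bounds hold even for programs that are told all the singular values.

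## 1 INTRODUCTION

Optimizers built from matrix products run well on accelerators, which makes it attractive to remove factorizations from orthogonality-constrained training. PLUM (Anonymous, 2026) does this for weights $W=UY^\top$ with $U\in\mathrm{St}(m,r)=\{U:U^\top U=I_r\}$. Given a horizontal momentum $M$, meaning $U^\top M=0$, it approximates $Q\approx\mathrm{msign}(M)$ and sets

$$U_+=\cos\eta\,U-\sin\eta\,Q,\qquad U_+^\top U_+-I_r=\sin^2\eta\,(Q^\top Q-I_r).\tag{1}$$

With the exact sign of a full-rank momentum, $U_+$ is orthonormal and every principal angle equals $\eta$. With a fixed Newton–Schulz (NS) polynomial, both properties are lost. For its listed schedules, the analysis of PLUM uses the residual bound $\|Q^\top Q-I_r\|_F\le\sqrt r$, which even $Q=0$ satisfies.

This suggests room for improvement. PLUM already computes norms and inner products, and such reductions reveal the spectrum of $M$. A polynomial fitted to that spectrum only has to be accurate at $r$ points. We ask how many GEMMs this freedom can save.

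The usual degree argument cannot settle the question. On any given spectrum, an odd polynomial of degree at most $2r-1$ computes the sign exactly. Since $k$ products can reach degree $2^k$, degree alone gives no lower bound beyond $\log_2r+O(1)$.

Our approach uses the number of coefficients as well. A polynomial that vanishes at zero must grow across many scales unless its degree is huge or its roots lie extremely close to the evaluation points. A program with $k$ products has $O(k^2)$ coefficients. Although it may have exponentially many roots, it can aim them at only $O(k^2)$ randomly placed singular values.

In the one-step model of Section 3.1, we prove the following.

- On a random spectrum spread geometrically over $[1,\kappa]$, a program with $k$ GEMMs equalizes at most $O(kr/\log\kappa+k^2+k\log r)$ directions. PLUM's residual bound $\sqrt r$ is therefore asymptotically optimal whenever $k=o(\min\{\sqrt r,\log\kappa\})$.
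- We find, up to absolute constants, the worst-case cost of an approximately equal-angle step, of the matrix sign, and of the inverse and inverse square root of the Gram matrix. The matching algorithms are classical. The lower bounds are the contribution.
- For the sign at error $1/3$, with $\kappa\to\infty$ and $r/\log^3\kappa\to\infty$, we locate the leading constant between $1$ and $1.46$.

## 2 RELATED WORK

**Matrix-sign computation.** Muon (Jordan et al., 2024) uses a fixed NS polynomial. Chen & Chow (2014) accelerate NS by scaling, and Huang (2026) studies schedules with fewer products. Polar Express (Amsel et al., 2026) is minimax optimal on an interval among compositions of odd polynomials of a given degree. Eremenko & Yuditskii (2007) determine the asymptotic error of general polynomials. These interval guarantees do not limit methods that fit their coefficients to the input, such as PRISM (Yang et al., 2026). Our bounds allow any such fitting. Rational iterations (Nakatsukasa & Freund, 2016) use linear solves and lie outside our model.

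**Retraction-free optimization.** Ablin & Peyré (2022) observe that no fixed polynomial is a retraction on the orthogonal group. This motivates infeasible methods, including their landing algorithm and ProLand (Zhou et al., 2026). With data-dependent coefficients an exact step becomes possible, and we determine its cost.

**Algebraic complexity and polynomial growth.** Paterson & Stockmeyer (1973) show that exact evaluation of a general degree-$r$ polynomial takes $\Theta(\sqrt r)$ nonscalar multiplications. We borrow their parameter count. Our $\sqrt r$ bound holds already at constant accuracy and condition number $e^{O(\sqrt r)}$. Choosing one set of points against all small circuits follows the hitting-set idea of Heintz & Schnorr (1980) and its robust form in Forbes & Shpilka (2018). Our analytic estimates are discrete relatives of minimum-modulus theorems for entire functions, and Appendix E uses a weighted integral in the manner of Kjellberg (1960). We know of no earlier matching bound for spectrum-dependent approximation.

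## 3 METHOD

We first fix the computational model and the tasks, then give the algorithms that attain the bounds. Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

### 3.1 Programs with arbitrary scalar coefficients

Let $r\ge2$ and $m\ge2r$. An *input* consists of $U\in\mathrm{St}(m,r)$ and a full-column-rank $M\in\mathbb R^{m\times r}$ with $U^\top M=0$. Write its compact SVD as $M=L\Sigma V^\top$, so that $\mathrm{msign}(M)=LV^\top$.

A program starts from $U,M,I_m,I_r$. Transposes and real linear combinations of equal-sized matrices are free, and each product costs one GEMM. Let $\mathcal C_k(U,M)$ be the set of all matrices obtainable with at most $k$ GEMMs.

Our lower bounds show that $\mathcal C_k(U,M)$ contains no acceptable output. They therefore apply however the coefficients are chosen, whether from norms, random sketches or a full SVD.

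These inputs occur in PLUM. Take $f(W)=\frac12\|W-U-M\|_F^2$ on $\mathbb R^{m\times r}$, exact gradients, and the initialization $(U,0)$. The first iteration leaves $U$ fixed and makes $Y$ a positive multiple of $I_r$. The next basis momentum is a nonzero multiple of $M$.

### 3.2 Approximate equal-angle steps

Fix $\eta\in(0,1/2]$ and $p\in[2,\infty]$, with $\eta^\infty=0$. Call $Z\in\mathbb R^{m\times r}$ an *$(\eta,p)$-step* if

$$\|Z^\top Z-I_r\|_2\le\eta^p,\qquad \eta/2\le\theta_j\le2\eta\quad(1\le j\le r),\tag{2}$$

where the $\theta_j$ are the principal angles between $\mathrm{col}(U)$ and $\mathrm{col}(Z)$. The direction of rotation is unrestricted, which only strengthens the lower bound.

For $\kappa\in[2,\infty]$, let $\mathsf G_{\rm step}$ be the least $k$ such that $\mathcal C_k(U,M)$ contains an $(\eta,p)$-step for every input with $\sigma_{\max}(M)/\sigma_{\min}(M)\le\kappa$. For $\epsilon\in[0,1/3]$, define $\mathsf G_{\rm sign}$ and $\mathsf G_\gamma$ in the same way from the respective requirements

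$$\|Z-\mathrm{msign}(M)\|_2\le\epsilon,\qquad\|Z(M^\top M)^\gamma-I_r\|_2\le\epsilon,\quad\gamma\in\{\tfrac12,1\}.\tag{3}$$

### 3.3 Two ways to take the step

The first method applies NS to $M$ until the error is a small constant, takes the step (1), and applies NS again to $U_+$. It uses $O(\log\kappa+\log p)$ GEMMs.

The second method is exact. It combines the trace method of Csanky (1976) and Preparata & Sarwate (1978) with Paterson–Stockmeyer evaluation.

**Algorithm 1** Exact equal-angle step, with $s=\lceil\sqrt r\rceil$

1. Form $A=M^\top M$, then $A^2,\dots,A^s=:B$, then $B^2,\dots,B^{s-1}$.
2. Read off $\operatorname{tr}A^{i+sj}=\langle A^i,B^j\rangle_F$ for $1\le i\le s$ and $0\le j<s$.
3. Recover the eigenvalues of $A$ from these scalars. Find $g$ of degree below $r$ with $g(\lambda)=\lambda^{-1/2}$ at each eigenvalue.
4. Write $g(\lambda)=\sum_{j<s}g_j(\lambda)\lambda^{sj}$ with $\deg g_j<s$, and form $Q=M\sum_{j<s}g_j(A)B^j$.
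5. Return $\cos\eta\,U-\sin\eta\,Q$.

This uses $3s-2$ GEMMs at every condition number. It treats scalar root finding as exact, and we make no claim about its numerical stability.

## 4 THEORETICAL ANALYSIS

The hard spectra are randomly perturbed geometric sequences. For finite $\kappa\ge2$, put

$$h=\frac{\log\kappa}{r},\qquad J_j=[(j-1)h,\,jh),\qquad\sigma_j=e^{u_j},\tag{4}$$

where the $u_j$ are independent and uniform on the cells $J_j$, $1\le j\le r$.

**Theorem 1 (Number of equalized directions).** *With probability at least $1-1/(4r)$ over (4), the following holds for every input with this spectrum. For all $k\ge1$, all $m\times r$ matrices $Z\in\mathcal C_k(U,M)$, and all $a>0$ and $\Lambda\ge1$, the number of singular values of $(I-UU^\top)Z$ in $[a,\Lambda a]$ is at most*

$$r\,\frac{\log\Lambda+Ck}{\log\kappa}+Ck(k+\log r).\tag{5}$$

Appendices A–C contain the proof. The term $kr/\log\kappa$ reflects NS, which flattens a bounded number of octaves per product. The term $k^2$ reflects interpolation. In particular, the horizontal part of any output, if it has full rank, has condition number at least

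$$e^{-Ck}\,\kappa^{\,1-Ck(k+\log r)/r}.$$

**Corollary 1 (PLUM's residual).** *Let $r,\kappa\to\infty$ and $1\le k=o(\min\{\sqrt r,\log\kappa\})$. On the spectra of Theorem 1, every horizontal $Q\in\mathcal C_k(U,M)$ used in (1) gives*

$$\|U_+^\top U_+-I_r\|_F\ge(1-o(1))\sqrt r\,\sin^2\eta .$$

Thus no replacement for NS within this budget asymptotically improves the worst-case one-step error of (1). Changing the update formula does help, and the next theorem says by how much.

**Theorem 2 (Equal-angle steps).** *For all $r\ge2$, $\kappa\in[2,\infty]$, $\eta\in(0,1/2]$ and $p\in[2,\infty]$,*

$$1+\mathsf G_{\rm step}\asymp\min\{\sqrt r,\ \log\kappa+\log p\}.$$

Below the $\sqrt r$ threshold, both the attainable condition number and the order of feasibility grow exponentially in the number of GEMMs, and no faster. The same tradeoff governs the underlying matrix functions.

**Theorem 3 (Matrix sign and Gram inverses).** *For all $r\ge2$, $\kappa\in[2,\infty]$ and $\epsilon\in[0,1/3]$, each $\mathsf G\in\{\mathsf G_{\rm sign},\mathsf G_{1/2},\mathsf G_1\}$ satisfies*

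$$1+\mathsf G\asymp\min\{\sqrt r,\ \log\kappa+\log\log(1/\epsilon)\}.$$

For exact feasibility, the obstruction holds at almost every input and has an explicit constant.

**Proposition 1 (Exact feasibility).** *Suppose the singular values of $M$ are algebraically independent over $\mathbb Q$, as holds for almost every spectrum. If $1\le k\le\sqrt{r/2}-3$, then $\mathcal C_k(U,M)\cap\mathrm{St}(m,r)=\{U,-U\}$.*

Appendix D proves these three statements. At somewhat larger rank, Appendix E also gives an explicit constant in front of $\log\kappa$.

**Theorem 4 (Leading constant).** *Let $\epsilon=1/3$, $\kappa\to\infty$ and $r/\log^3\kappa\to\infty$. Then*

$$1-o(1)\ \le\ \frac{\mathsf G_{\rm sign}}{\log_2\kappa}\ \le\ \frac{2}{\log_2(3\sqrt3/2)}+o(1).$$

The constant on the right is below $1.46$ and is attained by scaled cubic NS, given $\sigma_{\max}(M)$. In this regime, knowing the rest of the spectrum and rearranging the products arbitrarily saves asymptotically less than a third of the GEMMs.

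## 5 CONCLUSION

For one equal-angle step in exact arithmetic, the better of Newton–Schulz and interpolation is optimal up to a constant factor among all GEMM-only programs in our model. Exact feasibility costs $\Theta(\sqrt r)$ products, and so does approximate equality of the angles without a bound on conditioning.

The constants in Theorems 1–3 are not optimized, so those results do not certify a particular schedule at a particular practical rank. The bounds also do not cover entrywise operations or work amortized through matrices stored from earlier steps. The leading constant in Theorem 4 remains open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

# APPENDIX

## A BACKGROUND AND REDUCTION TO SCALAR POLYNOMIALS

We use two classical facts.

- **Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). Any $s\ge1$ real polynomials of degree at most $d\ge1$ in $q$ variables realize at most $(8eds)^q$ sign vectors in $\{-,0,+\}^s$.
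- **Markov's inequality for polynomials.** If a real polynomial of degree at most $d$ is bounded in modulus by $b$ on $[-X,X]$, its derivative is bounded there by $bd^2/X$.

Let $l_j$ and $v_j$ denote the columns of $L$ and $V$.

**Lemma 1 (Scalar form).** *For $k\ge1$, put $q=2k^2+12k+6$. There are integer polynomials $\phi_U,\phi_M,\phi_I$ in $(x,\omega)\in\mathbb R\times\mathbb R^q$, of degree at most $2^k$ in $x$ and below $2^{k+1}$ in $\omega$, with $\phi_M$ odd in $x$, such that the following holds. For every input and every $Z\in\mathcal C_k(U,M)$ with $r$ columns, some $\omega$ satisfies, for all $j$,*

$$Zv_j=\begin{cases}\phi_U(\sigma_j;\omega)\,Uv_j+\phi_M(\sigma_j;\omega)\,l_j,&Z\in\mathbb R^{m\times r},\\ \phi_I(\sigma_j;\omega)\,v_j,&Z\in\mathbb R^{r\times r}.\end{cases}$$

*Proof.* Embed the four matrix shapes as the four blocks of an operator on $\mathbb R^m\oplus\mathbb R^r$. This respects all allowed operations. The generators $I_m,I_r,U,U^\top,M,M^\top$ preserve the span of the orthonormal vectors $(Uv_j,0),(l_j,0),(0,v_j)$. In that basis they are

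$$E_{11}+E_{22},\quad E_{33},\quad E_{13},\quad E_{31},\quad xE_{23},\quad xE_{32},$$

where $x=\sigma_j$ and the $E_{ab}$ are the $3\times3$ matrix units.

Every program is a specialization of the following one. The $i$th product multiplies two linear combinations of the six generators, the earlier products and their transposes. The output is one more such combination. The number of coefficients is $\sum_{i=1}^k2(2i+4)+2k+6=q$.

By induction, the $i$th product has degree at most $2^i$ in $x$ and $2^{i+1}-2$ in the coefficients. Let $\phi_U,\phi_M,\phi_I$ be the third column of the output. Conjugation by $\mathrm{diag}(1,-1,1)$ replaces $x$ by $-x$ in the generators, so $\phi_M$ is odd. □

For $Z\in\mathbb R^{m\times r}$, the vectors $Zv_j$ lie in mutually orthogonal planes. Hence $(I-UU^\top)Z$ has singular values $|\phi_M(\sigma_j)|$. The matrix $Z^\top Z-I_r$ has eigenvalues $\chi(\sigma_j)$, and for full-rank $Z$ the principal angles are given by

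$$\sin\theta_j=\frac{|\phi_M(\sigma_j)|}{\sqrt{1+\chi(\sigma_j)}},\qquad\chi=\phi_U^2+\phi_M^2-1.\tag{6}$$

From now on $D=2^{k+1}$. A *$k$-family* is a real polynomial $\phi(x;\omega)$ with at most $20k^2$ parameters, degree at most $D$ in $x$, and degree at most $2D$ in $\omega$. Each of $\phi_M$, $\chi$, $x\phi_I$ and $x^2\phi_I$ is a $k$-family, and remains one after subtracting a constant.

## B RANDOM SPECTRA AND THE ROOTS OF SHORT PROGRAMS

Put $N=(2Dr)^2$.

**Lemma 2 (Root avoidance).** *Fix a $k$-family. With probability at least $1-1/(2Dr)$ over (4), every nonzero member $\phi=\phi(\cdot\,;\omega)$ admits a set $\mathcal R$ of at least $r-141k^2$ indices, and points $w_j\in J_j$ for $j\in\mathcal R$, such that*

$$|\phi(e^{w_j})|\le|\phi(\sigma_j)|,\qquad\big|w_j-\log|z|\big|\ge\frac h{2N}\quad\text{for every complex root }z\ne0\text{ of }\phi.\tag{7}$$

*Proof.* Draw $\xi_j$ uniformly from $[0,1)$, and give cell $j$ the $N$ candidates

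$$u_{j,i}=(j-1)h+h(i+\xi_j)/N,\qquad0\le i<N.$$

Then draw $u_j$ uniformly from these candidates. With all draws independent, this produces (4). Condition on the $\xi_j$.

The ordering of the values $|\phi(e^{u_{j,i}};\omega)|$ within every cell is determined by the signs of at most $rN^2$ differences of squares. Each has degree at most $4D$ in $\omega$. With $\rho=2Dr\ge16$, the number of possible orderings is at most

$$(32eDrN^2)^{20k^2}\le\rho^{140k^2}.$$

For a fixed ordering, call the $D$ lowest candidates in each cell *low*, breaking ties by index. The probability that at least $s=141k^2$ drawn candidates are low is at most $(rD/N)^s\le\rho^{-s}$. A union bound over the orderings leaves failure probability at most $\rho^{-k^2}\le1/\rho$.

Given $\omega$, let $\mathcal R$ consist of the cells whose drawn candidate is not low. Each such cell has $D+1$ candidates satisfying the first inequality of (7). The open intervals of radius $h/(2N)$ around them are disjoint. Since $\phi$ has at most $D$ roots, one interval contains no $\log|z|$. Take its center as $w_j$. □

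We call a spectrum *good* for the family when the conclusion of Lemma 2 holds. Define

$$K(y)=\log\coth\frac{|y|}2=\log\Big(1+\frac2{e^{|y|}-1}\Big),\qquad\Gamma=\frac1h+k+\log r .$$

The kernel $K$ is nonnegative, integrable and decreasing in $|y|$.

**Lemma 3 (Effect of one root).** *Suppose the points $w_j$ lie in distinct cells and $|w_j-t|\ge h/(2N)$. Then for every integer $\ell$,*

$$\sum_{j:\ w_j-t\in[\ell,\ell+1)}K(w_j-t)\le C\,\Gamma e^{-|\ell|}.$$

*Proof.* A unit interval contains at most $1/h+2$ of the points, and $K(y)\le4e^{-|y|}$ for $|y|\ge1$. This settles $\ell\notin\{-1,0\}$.

On either side of $t$, the $i$th nearest point is at distance at least $(i-2)h$. The sum over that side is therefore at most

$$2K\Big(\frac h{2N}\Big)+\sum_{i\ge1}K(ih)\le2\log\Big(1+\frac{4N}h\Big)+\frac1h\int_0^\infty K\le C\Gamma.\qquad\square$$

## C EQUALIZING SINGULAR VALUES

### C.1 A smooth upper envelope

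For a nonzero polynomial $\phi(x)=c_0\prod_i(x-z_i)$, put $t_i=\log|z_i|$ when $z_i\ne0$, and define

$$\Psi(u)=\log|c_0|+\sum_i\log(e^u+|z_i|),\qquad\mathcal E(u)=\sum_{z_i\ne0}K(u-t_i).$$

We have $\big|e^u-|z_i|\big|\le|e^u-z_i|\le e^u+|z_i|$. For $z_i\ne0$, the ratio of the outer terms is $\tanh(|u-t_i|/2)$. Hence

$$\Psi(u)-\mathcal E(u)\le\log|\phi(e^u)|\le\Psi(u).\tag{8}$$

**Lemma 4 (Counting bound).** *Let the spectrum be good for a $k$-family, and let $\phi$ be a member with $\phi(0)=0$. Then the number of $j$ with $|\phi(\sigma_j)|\in[a,\Lambda a]$ is at most (5).*

*Proof.* We may assume $\phi\ne0$. One root is zero, so

$$1\le\Psi'(u)=\sum_i\frac{e^u}{e^u+|z_i|}\le D,\qquad0\le\Psi''(u)=\sum_{z_i\ne0}S(u-t_i)\le\Psi'(u),$$

where $S(y)=e^y/(1+e^y)^2\ge e^{-|y|}/4$. In particular, $\log\Psi'$ is 1-Lipschitz.

Take $\mathcal R$ and $w_j$ from Lemma 2. On $[t_i+\ell,t_i+\ell+1)$, the function $\Psi'$ varies by a factor of at most $e$, and $S(u-t_i)\ge e^{-|\ell|-1}/4$. Summing Lemma 3 over $\ell$ gives

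$$\sum_{j\in\mathcal R}\frac{K(w_j-t_i)}{\Psi'(w_j)}\le C\Gamma\int_{\mathbb R}\frac{S(u-t_i)}{\Psi'(u)}\,du .$$

Now sum over the nonzero roots:

$$\sum_{j\in\mathcal R}\frac{\mathcal E(w_j)}{\Psi'(w_j)}\le C\Gamma\int_{\mathbb R}\frac{\Psi''}{\Psi'}\le C\Gamma\log D.\tag{9}$$

Thus all but $C\Gamma k$ indices in $\mathcal R$ satisfy $\mathcal E(w_j)\le\Psi'(w_j)/2$. The Lipschitz bound also gives $\Psi(w)-\Psi(w-1)\ge(1-e^{-1})\Psi'(w)$. For these indices, (7) and (8) imply

$$\Psi(w_j-1)\le\log|\phi(\sigma_j)|\le\Psi(u_j).\tag{10}$$

Let $u_*$ solve $\Psi(u_*)=\log a$. Suppose (10) holds and $|\phi(\sigma_j)|\in[a,\Lambda a]$. Since $\Psi'\ge1$, we get $u_j\ge u_*$ and $w_j\le u_*+1+\log\Lambda$. So $J_j$ meets $[u_*,u_*+1+\log\Lambda]$, which at most $(1+\log\Lambda)/h+2$ cells do. Adding the $141k^2+C\Gamma k$ excluded indices gives (5). □

### C.2 Proofs of Theorem 1 and Corollary 1

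Apply Lemma 2 to $\phi_M$ for each $k\ge1$. The failure probabilities sum to at most $\sum_{k\ge1}2^{-k-2}/r=1/(4r)$. Lemmas 1 and 4 then give Theorem 1.

For the corollary, choose $\Lambda\to\infty$ with $\log\Lambda=o(\log\kappa)$, and set $a=\Lambda^{-1/2}$. The bound (5) is $o(r)$. All remaining singular values $s$ of $Q$ satisfy $|s^2-1|\ge1-1/\Lambda$. Hence $\|Q^\top Q-I_r\|_F\ge(1-o(1))\sqrt r$, and (1) finishes the proof. □

## D THE COST OF A STEP AND OF THE MATRIX SIGN

### D.1 Upper bounds

The first $r$ traces in Algorithm 1 determine the characteristic polynomial by Newton's identities. Its matrix $Q$ is $MA^{-1/2}=\mathrm{msign}(M)$. The number of products is $1+(s-1)+(s-2)+(s-1)+1=3s-2$. Interpolating $\lambda^{-\gamma}$ gives the Gram inverses in the same way. All four tasks therefore cost $O(\sqrt r)$.

For the other bound, take all parameters finite and $\epsilon>0$. Let $X_0=\sqrt r\,M/(\kappa\|M\|_F)$, whose singular values lie in $[\kappa^{-2},1]$. The two-GEMM iteration $X\leftarrow X(3I-X^\top X)/2$ changes each defect $\delta=1-x^2\in[0,1]$ to

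$$\delta^2(3+\delta)/4\le\delta^2.\tag{11}$$

After $j$ iterations the defect is at most $\exp(-2^j\kappa^{-4})$. Thus $\lceil\log_2(\kappa^4\log(1/\epsilon))\rceil$ iterations compute the sign.

For the Gram inverses, put $A=X_0^\top X_0$ and start from $Z=I$. Under $Z\leftarrow Z(3I-AZ^2)/2$, the residual $I-AZ^2$ obeys (11). Under $Z\leftarrow Z(2I-AZ)$, the residual $I-AZ$ is squared. Undoing the scaling gives the same order of cost.

For the step, compute $Q$ with defect at most $1/4$ and apply (1). A singular value $x\in[\sqrt3/2,1]$ of $Q$ produces the angle $\arctan(x\tan\eta)$, which lies in $[x\eta,\eta]$ by concavity. The defects of $U_+$ lie in $[0,\eta^2]$. Another $\lceil\log_2p\rceil$ NS iterations on $U_+$ preserve its column space and reduce its defects to at most $\eta^p$.

### D.2 From the spectrum to the whole line

**Lemma 5 (Extension).** *Let $\kappa=2$ and $r\ge282k^2$, and let the spectrum be good for a $k$-family. If a member $\phi$ satisfies $|\phi(\sigma_j)|\le\epsilon$ for all $j$, where $\epsilon>0$, then*

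$$|\phi(x)|\le\epsilon\,\big(C_1\max\{1,|x|\}\big)^D\qquad(x\in\mathbb R),$$

*with $C_1>1$ an absolute constant.*

*Proof.* Assume $\phi\ne0$. Here $\Gamma\le Cr$ and $|\mathcal R|\ge r/2$. Lemma 3 gives $\sum_{j\in\mathcal R}\mathcal E(w_j)\le CrD$, so some $j\in\mathcal R$ has $\mathcal E(w_j)\le CD$.

By (7), (8) and monotonicity, $\Psi(0)\le\Psi(w_j)\le\log\epsilon+CD$. Finally, $|x-z|\le\max\{1,|x|\}(1+|z|)$ gives $|\phi(x)|\le e^{\Psi(0)}\max\{1,|x|\}^D$. □

For the lower bounds it suffices to treat finite $\kappa$ and $p$ and positive $\epsilon$. The limiting cases follow by monotonicity.

### D.3 Proof of Theorem 2

Let $k=\max\{1,\mathsf G_{\rm step}\}$. For an $(\eta,p)$-step, (2) and (6) give

$$|\chi(\sigma_j)|\le\eta^p\le\tfrac14,\qquad\eta/3\le|\phi_M(\sigma_j)|\le3\eta.\tag{12}$$

Theorem 1 with $\Lambda=9$ yields $r\le Ckr/\log\kappa+Ck(k+\log r)$. Since $r/\log r\ge\sqrt r$,

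$$k\ge c\min\{\sqrt r,\log\kappa\}.\tag{13}$$

If $r<282k^2$, the lower bound is proved. Otherwise take a second input, whose spectrum lies in $[1,2]$ and is good for $\chi$. Consider an $(\eta,p)$-step for this input, and set $X=\eta^{-p/D}/C_1$.

If $X\ge2$, Lemma 5 gives $|\chi|\le1$ on $[-X,X]$, so $|\phi_M|\le\sqrt2$ there. Markov's inequality and $\phi_M(0)=0$ then give

$$\eta/3\le|\phi_M(\sigma_1)|\le2\sqrt2\,D^2/X .$$

Hence $X\le9D^2/\eta$, which also holds when $X<2$. Taking logarithms,

$$\frac pD\log\frac1\eta\le\log(9C_1D^2)+\log\frac1\eta .$$

As $\eta\le1/2$, this implies $p\le CD^2$, so $\log p\le Ck$. Together with (13) and Section D.1, this proves the theorem. □

### D.4 Proof of Theorem 3

Let $k=\max\{1,\mathsf G\}$. For the three tasks, take $\phi=\phi_M$, $x\phi_I$ and $x^2\phi_I$, respectively. In each case $\phi(0)=0$, and (3) requires $|\phi(\sigma_j)-1|\le\epsilon$ for every $j$.

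Lemma 4 with $a=2/3$ and $\Lambda=2$ gives (13). If $r<282k^2$, we are done. Otherwise apply Lemma 5 to the family $\phi-1$, on a spectrum in $[1,2]$ that is good for it. At $x=0$ it gives $1\le\epsilon C_1^D$, so $\log\log(1/\epsilon)\le Ck$. □

### D.5 Proof of Proposition 1

An orthonormal output has $\chi(\sigma_j;\omega)=0$ for all $j$. If $\chi(\cdot\,;\omega)$ were nonzero, all $\sigma_j$ would be algebraic over $\mathbb Q(\omega)$. That field has transcendence degree at most $q<2(k+3)^2\le r$, contradicting algebraic independence.

Thus $\phi_U^2+\phi_M^2=1$ on $\mathbb R$. Both polynomials are bounded and hence constant. Oddness gives $\phi_M=0$, so $\phi_U=\pm1$ and $Z=\pm U$. □

## E PROOF OF THEOREM 4

### E.1 Upper bound

Fix a small $\delta>0$ and let $g(x)=(1-\delta)\frac{3\sqrt3}2x(1-x^2)$. This concave function maps $(0,1-\delta]$ into itself and costs two GEMMs. There is $b_\delta>0$ such that, for $b\le b_\delta$, its minimum on $[b,1-\delta]$ is at least $(1-\delta)^2\frac{3\sqrt3}2b$.

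Starting from $(1-\delta)M/\sigma_{\max}(M)$, all singular values enter $[b_\delta,1]$ within

$$\frac{\log\kappa}{\log\big((1-\delta)^2\,3\sqrt3/2\big)}+O_\delta(1)$$

iterations. By (11), another $O_\delta(1)$ products finish the computation. Let $\delta\to0$.

### E.2 An inequality at the sampled points

Let $k=\max\{1,\mathsf G_{\rm sign}\}$ and $H=\log\kappa$. We may assume $k\le\log_2\kappa$. The hypothesis on $r$ then gives

$$hk^2\to0,\qquad h\log(1+N/h)\to0.\tag{14}$$

Take a spectrum that is good for $\phi_M$, and a member $\phi$ with $\phi(\sigma_j)\in[2/3,4/3]$ for all $j$. Since $\phi$ is odd,

$$\phi(x)=c_0x^{d_0}\prod_{i=1}^d(1-x^2/z_i^2),\qquad d_0\ge1,\quad d\le2^k.$$

In this appendix put $t_i=\log|z_i|-u_1$ and $s_j=w_j-u_1$. For $s\ge0$, define

$$F_t(s)=\log\frac{|1-e^{2(s-t)}|}{1+e^{-2t}}=2(s-t_+)_+-\log(1+e^{-2|t|})-\widetilde K(s-t),\tag{15}$$

where $t_+=\max\{t,0\}$ and $\widetilde K(y)=-\log(1-e^{-2|y|})$. By (7), $|\phi(e^{w_j})|\le2|\phi(\sigma_1)|$. Bounding each factor of this ratio from below gives

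$$\log2\ge s_j+\sum_{i=1}^dF_{t_i}(s_j),\qquad j\in\mathcal R\setminus\{1\}.\tag{16}$$

### E.3 A weight that makes every root contribute positively

Let $\mu_\alpha$ have density $\alpha e^{-\alpha s}$ on $[0,\infty)$. Put $G(y)=(1+y)\log(1+y)+(1-y)\log|1-y|$. For $y>0$, the function $-G(yx)/x$ is an antiderivative of $x^{-2}\log|1-y^2x^2|$ and vanishes as $x\to\infty$. Therefore

$$\int\log|1-y^2e^{2s}|\,d\mu_1(s)=G(y)\ge\log(1+y^2).\tag{17}$$

The inequality holds because $G(0)=0$ and

$$G'(y)=\log\frac{1+y}{|1-y|}\ge2\min\{y,1/y\}\ge\frac{2y}{1+y^2}.$$

Fix $\alpha\in(0,1)$. Comparing Laplace transforms shows that $\mu_\alpha=\alpha\mu_1+(1-\alpha)\,\mu_\alpha*\mu_1$. Applying (17) to both terms gives

$$\int F_t\,d\mu_\alpha\ge(1-\alpha)\int\log\frac{1+e^{2(s-t)}}{1+e^{-2t}}\,d\mu_\alpha(s)\ge\frac{1-\alpha}{e}\,e^{-\alpha t_+}.\tag{18}$$

For the last step, the integrand is nonnegative, and it exceeds $1$ when $s\ge t_++1$.

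### E.4 Discretizing the weight

Let $\nu$ place mass $\mu_\alpha(J_j-u_1)$ at $s_j$ for each $j\in\mathcal R\setminus\{1\}$. Its total mass is at most one. The corresponding shifted cells cover $[0,H]$ apart from a set of length at most $(141k^2+2)h=o(1)$. We compare $\nu$ with $\mu_\alpha$ on the three terms of (15), uniformly over $t\in\{t_i\}$.

*The positive term.* Moving mass within cells changes the integral of $2(s-t_+)_+$ by $O(h)e^{-\alpha t_+}$. This function times the density of $\mu_\alpha$ is at most $e^{-\alpha t_+}$, so the uncovered part of $[0,H]$ costs $o(1)e^{-\alpha t_+}$. The tail beyond $H$ costs at most

$$\tau:=\int_H^\infty2s\,d\mu_\alpha=2(H+1/\alpha)\kappa^{-\alpha}.$$

*The constant term.* It is negative, so reducing the total mass only increases its integral.

*The singular term.* We have $|\widetilde K'(y)|/\widetilde K(y)\le2+1/|y|$. On a cell at distance at least $\sqrt h$ from $t$, the kernel therefore varies by a factor $1+o(1)$. Also $\int\widetilde K(s-t)\,d\mu_\alpha\le Ce^{-\alpha t_+}$, because $\widetilde K(y)e^{|y|}$ is integrable. These cells thus add an error of $o(1)e^{-\alpha t_+}$.

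Each remaining cell has mass at most $Che^{-\alpha t_+}$. By (7) and the ordering argument of Lemma 3, their total contribution is at most

$$Ce^{-\alpha t_+}\Big[h\,\widetilde K\Big(\frac h{2N}\Big)+\int_0^{2\sqrt h}\widetilde K\Big]=o(1)\,e^{-\alpha t_+},$$

where we used $\widetilde K(h/(2N))\le\log(1+N/h)$ and (14).

The margin in (18) eventually absorbs all the $o(1)$ errors, leaving $\int F_{t_i}\,d\nu\ge-\tau$ for every $i$. The estimate for the positive term with $t=0$ also gives $\int s\,d\nu\ge1/\alpha-o(1)$. Integrating (16) against $\nu$,

$$\log2\ge1-o(1)-2^k\tau .$$

Hence $2^k\ge c\,\kappa^\alpha/(H+1/\alpha)$, and so $k\ge(\alpha-o(1))\log_2\kappa$. Letting $\alpha\uparrow1$ proves the lower bound. □
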